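\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title{Lossless observation of waves on three slightly bent time slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
On a closed manifold with a non-closed geodesic, the positions of a wave at finitely many instants never control its initial data without a loss of derivatives. We show that the loss disappears when the snapshots are not exactly simultaneous. On every closed manifold of dimension $d$, for $s\neq(1-d)/2$ and for an open dense set of instants $t_j$ and profiles $\psi_j$, the $H^s$ norms of the position on the three slices $t=t_j+\eps\psi_j(x)$ control the data in $H^s\times H^{s-1}$, for all small $\eps\ne0$. The constant is $O(1/|\eps|)$ and no Diophantine condition is needed. In the presence of a boundary, we obtain a lossless inequality in the energy space from one bent slice, subject to a geometric condition, together with two close instants or three incommensurable ones.
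\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be a smooth compact connected Riemannian manifold of dimension $d\ge1$, with a possibly empty boundary, and let $q\ge0$ be a constant. We study the system
\begin{equation}\label{wave}
\begin{cases}
y''-\Delta y+qy=0&\text{in }\R\times M,\\
y=0&\text{on }\R\times\partial M,\\
y(0)=y_0,\quad y'(0)=y_1&\text{in }M.
\end{cases}
\end{equation}

Recovering a solution from its positions at a few instants is a problem of small divisors. This goes back to the work of D. G. Bourgin and R. Duffin \cite{BD} and F. John \cite{John} on the Dirichlet problem for the string. In control theory, following A. Szij\'art\'o and J. Heged\H us \cite{SH}, A. Vest \cite{Vest} studied the inequalities\footnote{$\|\cdot\|_s$ is the Sobolev norm of order $s$; see section \ref{setting}.}
\begin{equation}\label{flat}
\|y_0\|_s+\|y_1\|_{s-1}\le c\,(\|y(t_1)\|_r+\dots+\|y(t_n)\|_r).
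\end{equation}
For the classical string and $n=2$, he proved that the \emph{loss} $r-s$ is at least $1$. He lowered it to $1/(n-1)$ by using $n$ instants subject to an arithmetic condition. For three snapshots in $\R^d$, F. Gonzalez, T. Kakehi, J. Christensen and J. Wang \cite{GKCW} showed that solvability in $C^\infty$ depends on whether a ratio of time lags is a Liouville number. Results of this kind lose regularity, and they are destroyed by arbitrarily small changes of the instants.

We ask whether both defects come from the assumption that all the points of $M$ are recorded at exactly the same time. So we let the point $x$ be recorded at a time $\varphi(x)$. A \emph{slice} is a function $\varphi\in C^\infty(M)$ with $|\nabla\varphi|<1$, and the corresponding observation is
\begin{equation*}
y[\varphi](x):=y(\varphi(x),x).
\end{equation*}
An instant is a constant slice. The graph of a slice is a Cauchy surface, so a single slice gives only half of the Cauchy data.

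\begin{deff}
The slices $\varphi_1,\dots,\varphi_n$ are \emph{$s$-strategic} if there is a constant $c$ such that all the solutions of \eqref{wave} satisfy
\begin{equation}\label{lossless}
\|y_0\|_s+\|y_1\|_{s-1}\le c\,(\|y[\varphi_1]\|_s+\dots+\|y[\varphi_n]\|_s).
\end{equation}
\end{deff}

Oblique observations have been studied for beams, plates and the Schr\"odinger equation (see P. Jaming and V. Komornik \cite{JK}, B. Haak, P. Jaming, M. Wang and Y. Wang \cite{HJWW}). There the speed of propagation is infinite, and one curve may suffice. For the wave equation with $d=1$, John attached a circle map to a plane domain. When this map is Morse--Smale the small divisors are absent (see S. Dyatlov, J. Wang and M. Zworski \cite{DWZ}). We know of no earlier inequality \eqref{lossless} on a general manifold of dimension $d\ge2$.

Our method starts from John's remark that a slice on which $y$ vanishes acts as a mirror. The mirrors given by instants generate commuting time translations. If three instants are bent by $\eps$, the translations no longer commute, and their commutator moves the light rays, to first order, by a Hamiltonian flow. A nearly invisible wave has a defect measure which is invariant under this flow and under the geodesic flow. In general there is no such measure.\footnote{A related phenomenon, for random perturbations of rotations of spheres, was found by D. Dolgopyat and R. Krikorian \cite{DK}.}

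\bigskip
Here is the plan of the paper, with an informal statement of the results. The notations are fixed in section \ref{setting}. Section \ref{three} contains the main result (see Theorem \ref{main}):
\begin{quote}
\emph{Assume that $\partial M=\emptyset$ and $s\ne(1-d)/2$. For an open dense set of instants $t_j$ and functions $\psi_j$, the three slices $t_j+\eps\psi_j$ are $s$-strategic for all small $\eps\ne0$, with $c=O(1/|\eps|)$. They remain so under small perturbations.}
\end{quote}

In section \ref{fewer}, we show that the bending and the third slice are both needed (see Theorem \ref{obstruction}):
\begin{quote}
\emph{Assume that $\partial M=\emptyset$. If some geodesic is not closed, no finite family of instants is $s$-strategic. If $q>0$ and $s=1/2$, two slightly bent slices are strategic for at most countably many time lags.}
\end{quote}

In section \ref{boundary}, we allow a boundary and a bending which is not small. A multiplier argument gives the following (see Theorem \ref{bdry}):
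\begin{quote}
\emph{Let $\varphi$ be a slice such that \eqref{wave} is observable, in continuous time, with the weight $|\nabla\varphi|^2$. Then $\varphi$ and two sufficiently close instants are $1$-strategic. So are $\varphi$ and any three instants with incommensurable differences.}
\end{quote}
This applies to a tilted hyperplane over any smooth bounded domain of $\R^d$.

\section{Problem setting and notations}\label{setting}
We set $\|f\|_s:=\|(1-\Delta)^{s/2}f\|_{L^2(M)}$, with Dirichlet conditions if $\partial M\neq\emptyset$. By density, it is enough to prove our inequalities for smooth solutions. The energy
\begin{equation*}
E(y):=\frac12\int_M(|y'|^2+|\nabla y|^2+q|y|^2)\ud x
\end{equation*}
is conserved. It can be computed on the graph of any slice $\varphi$ by adding $2\operatorname{Re}(\bar y'\,\nabla\varphi\cdot\nabla y)$ to the integrand. Hence\footnote{$A\asymp B$ means that $A/B$ lies between two positive constants.}
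\begin{equation}\label{energy}
\int_M(|y'|^2+|\nabla y|^2+q|y|^2)(\sigma+\varphi(x),x)\ud x\asymp E(y),
\end{equation}
uniformly in $\sigma\in\R$.

In sections \ref{three} and \ref{fewer}, we assume that $\partial M=\emptyset$. We denote by $\Psi^m$ the space of classical pseudodifferential operators of order $m$ and by $\langle\cdot,\cdot\rangle$ the $L^2$ pairing. We write $p(x,\xi):=|\xi|$ and $S^*M:=\{p=1\}$. The Hamiltonian vector field of $h$ is $H_h$, and $G^t:=\exp(tH_p)$ is the geodesic flow.

If $q>0$, we set $P:=\sqrt{-\Delta+q}\in\Psi^1$. The solutions are then
\begin{equation}\label{halfwaves}
y(t)=e^{-itP}u^++e^{itP}u^-,\qquad \|y_0\|_s+\|y_1\|_{s-1}\asymp\|u^+\|_s+\|u^-\|_s.
\end{equation}
If $q=0$, we add to $\sqrt{-\Delta}$ the projection onto the constants. In this case $u^\pm$ have mean zero, and $y$ contains an additional term $\alpha+\beta t$.

For $B\in\Psi^m$ with principal symbol $b$, we set
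\begin{equation*}
B(t):=e^{itP}Be^{-itP}.
\end{equation*}
By Egorov's theorem, $t\mapsto B(t)$ is continuous with values in $\Psi^m$, and $B(t)$ has principal symbol $b\circ G^t$.

We will use the microlocal defect measures of P. G\'erard \cite{Gerard} and L. Tartar \cite{Tartar}. If $u_k\rightharpoonup0$ in $H^s(M)$, then there is a finite measure $\mu\ge0$ on $S^*M$ such that, along a subsequence,
\begin{equation}\label{defect}
\langle B_ku_k,u_k\rangle\to\int_{S^*M}b\ud\mu
\end{equation}
whenever $B_k\to B$ in $\Psi^{2s}$ and $b$ is the principal symbol of $B$. Moreover, $\mu=0$ if and only if $u_k\to0$ in $H^s(M)$.

\section{Observability from three slices}\label{three}
Let $t=(t_1,t_2,t_3)\in\R^3$ and $\psi=(\psi_1,\psi_2,\psi_3)\in C^\infty(M,\R)^3$. With indices taken modulo $3$, we set
\begin{equation}\label{K}
\tau_j:=t_{j+1}-t_{j-1},\qquad h_j:=\psi_jp,\qquad K:=\sum_{j=1}^3\big(h_j\circ G^{\tau_j}-h_j\circ G^{-\tau_j}\big).
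\end{equation}
We consider two hypotheses:
\begin{itemize}
\item[(H1)] $\tau_1$ and $\tau_2$ are linearly independent over $\Q$;
\item[(H2)] for every nonzero vector $v$ tangent to $S^*M$, there is $\sigma\in\R$ such that $\mathrm{d}(K\circ G^\sigma)v\ne0$.
\end{itemize}
The next statement reduces observability to these conditions. They are imposed at one point $(t,\psi)$ only, while the conclusion holds in a whole neighbourhood, which contains commensurable instants.

\begin{prop}\label{criterion}
Let $s\ne(1-d)/2$ and assume that $(t,\psi)$ satisfies \textup{(H1)} and \textup{(H2)}. Then there are a neighbourhood $\mathcal U$ of $(t,\psi)$ in $\R^3\times C^\infty(M,\R)^3$ and constants $\eps_0,c>0$ such that
\begin{equation}\label{estimate}
\|y_0\|_s+\|y_1\|_{s-1}\le\frac{c}{|\eps|}\sum_{j=1}^3\big\|y[\tilde t_j+\eps\tilde\psi_j]\big\|_s
\end{equation}
for all $(\tilde t,\tilde\psi)\in\mathcal U$, all $0<|\eps|\le\eps_0$ and all solutions of \eqref{wave}.
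\end{prop}

The proof uses a form of Egorov's theorem with a parameter. For a real function $\chi\in C^\infty(M)$, we define
\begin{equation*}
(F^\pm_{\eps\chi}u)(x):=\big(e^{\mp itP}u\big)(x)\big|_{t=\eps\chi(x)}.
\end{equation*}

\begin{lem}\label{egorov}
Let $\chi$ and $B$ range over bounded subsets of $C^\infty(M,\R)$ and $\Psi^m$. For small $|\eps|$, the operators $F^\pm=F^\pm_{\eps\chi}$ are invertible elliptic Fourier integral operators of order $0$, associated with homogeneous canonical transformations. They are uniformly bounded on each $H^r$, and $F^\pm-\mathrm{Id}=O(\eps)$ from $H^r$ to $H^{r-1}$. Moreover,
\begin{equation}\label{expansion}
(F^\pm)^*BF^\pm=B\pm\eps D_\chi B+\eps^2R,\qquad D_\chi B:=i(P\chi B-B\chi P),
\end{equation}
where $R$ stays bounded in $\Psi^m$. If $B$ has principal symbol $pf$, then $D_\chi B\in\Psi^m$ has principal symbol $pH_{\chi p}f$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{egorov}]
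We substitute $t=\eps\chi(x)$ in the small time parametrix of $e^{\mp itP}$ (see \cite[\S29.1]{Hormander}). Modulo a kernel which is smooth in all variables, $\eps$ included, $F^\pm$ is locally given by
\begin{equation*}
\iint e^{i(S_\eps(x,\xi)-z\cdot\xi)}a_\eps(x,\xi)u(z)\ud z\ud\xi .
\end{equation*}
The homogeneous phase $S_\eps$ and the symbol $a_\eps$, of order $0$, are smooth in $\eps$, and $S_0=x\cdot\xi$. For small $\eps$ the mixed Hessian of $S_\eps$ is close to the identity. Thus $F^\pm$ is an elliptic operator associated with a canonical graph, and it is uniformly bounded on $H^r$. The bound on $F^\pm-\mathrm{Id}$ follows from
\begin{equation}\label{derivative}
\partial_\eps F^\pm=\mp i\chi F^\pm P.
\end{equation}

The operator $BF^\pm$ has the same form, with a symbol of order $m$. So the kernel of $(F^\pm)^*BF^\pm$ has the phase
\begin{equation*}
S_\eps(x,\xi)-S_\eps(x,\eta)+z'\cdot\eta-z\cdot\xi .
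\end{equation*}
Integrations by parts in $x$ show that the region $|\xi-\eta|\ge|\xi|/4$ contributes a smooth family of smoothing operators. Elsewhere we use Kuranishi's device. We write $S_\eps(x,\xi)-S_\eps(x,\eta)=(\xi-\eta)\cdot X_\eps(x,\xi,\eta)$ and take $X_\eps$ as a new variable instead of $x$. The phase no longer depends on $\eps$, and the amplitude is a symbol depending smoothly on $\eps$. Hence $\eps\mapsto(F^\pm)^*BF^\pm$ is smooth with values in $\Psi^m$, with derivatives bounded uniformly in $\chi$ and $B$. Taylor's formula and \eqref{derivative} give \eqref{expansion}.

In particular $(F^\pm)^*F^\pm=\mathrm{Id}+O(\eps)$ in $\Psi^0$. The same argument, with the roles of $x$ and $\xi$ exchanged, applies to $F^\pm(F^\pm)^*$. So $F^\pm$ is invertible.

Finally, $D_\chi B=i[\chi P,B]+i[P,\chi]B$ has principal symbol $H_{\chi p}(pf)+(H_p\chi)pf$. This equals $pH_{\chi p}f$ because $H_{\chi p}p=-pH_p\chi$.
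\end{proof}

\begin{proof}[Proof of Proposition \ref{criterion}]
Suppose that the statement is false. Then there are sequences $(t^k,\psi^k)\to(t,\psi)$ and $0\ne\eps_k\to0$, and solutions $y^k$ whose data have norm $1$ in $H^s\times H^{s-1}$, such that
\begin{equation}\label{small}
\big\|y^k[t^k_j+\eps_k\psi^k_j]\big\|_s=o(\eps_k),\qquad j=1,2,3.
\end{equation}
We extract subsequences freely.

1. \emph{The weak limit is zero.} By Lemma \ref{egorov}, a weak limit of $(y^k)$ is a solution vanishing at $t_1$, $t_2$ and $t_3$. If it had a nonzero component of frequency $\lambda>0$, then $e^{2i\lambda\tau_1}=e^{2i\lambda\tau_2}=1$, which contradicts (H1). A component $\alpha+\beta t$ vanishing at two instants is zero as well. Hence $u^\pm_k\rightharpoonup0$ in $H^s$ and $u_k^\pm\to0$ in $H^{s-1}$.

If $q=0$, we take the mean over $M$ of the observations in \eqref{small}. Since $u_k^\pm$ have mean zero, Lemma \ref{egorov} shows that they contribute $O(\eps_k\|u_k^\pm\|_{s-1})=o(\eps_k)$. It follows that $\alpha_k,\beta_k=o(\eps_k)$. In all cases, therefore,
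\begin{equation}\label{mirror}
F^+_{\eps_k\psi_j^k}e^{-it^k_jP}u_k^++F^-_{\eps_k\psi_j^k}e^{it^k_jP}u_k^-=o(\eps_k)\quad\text{in }H^s.
\end{equation}
The defect measures $\mu^\pm$ of $(u_k^\pm)$ are not both zero.

2. \emph{Terms of order $1$.} The form $u\mapsto\langle Bu,u\rangle$ takes the same value, up to $o(\eps_k)$, on the two terms of \eqref{mirror}. Set $Q_k^\pm(B):=\langle Bu_k^\pm,u_k^\pm\rangle$ and $D_j^k:=D_{\psi_j^k}$. By \eqref{expansion},
\begin{multline}\label{key}
Q_k^+\big(B(t_j^k)\big)-Q_k^-\big(B(-t_j^k)\big)\\
=-\eps_kQ_k^+\big((D_j^kB)(t_j^k)\big)-\eps_kQ_k^-\big((D_j^kB)(-t_j^k)\big)+o(\eps_k),
\end{multline}
uniformly for $B$ in bounded subsets of $\Psi^{2s}$. In the limit we get $G^{t_j}_*\mu^+=G^{-t_j}_*\mu^-$ for each $j$. Thus $\mu^+$ is invariant under $G^{2\tau_1}$ and $G^{2\tau_2}$, hence under the whole flow by (H1). Consequently $\mu^+=\mu^-=:\mu$, and $\mu\ne0$.

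3. \emph{Terms of order $\eps$.} Let $f$ be smooth on $T^*M\setminus0$ and homogeneous of degree $2s-1$. Choose $B\in\Psi^{2s}$ with principal symbol $pf$. For $i\ne j$, we apply \eqref{key} to the operator $B(t_j^k+2t_i^k)$. Using \eqref{defect}, Lemma \ref{egorov} and the invariance of $\mu$, we obtain
\begin{equation}\label{edge}
Q_k^+\big(B(2t_i^k+2t_j^k)\big)-Q_k^-\big(B(2t_i^k)\big)=-2\eps_k\int H_{h_j}\big(f\circ G^{t_j+2t_i}\big)\ud\mu+o(\eps_k).
\end{equation}
We add these six relations, with the sign $+$ if $i=j-1$ and the sign $-$ if $i=j+1$. The terms $Q_k^+$ are symmetric in $(i,j)$, and each term $Q_k^-$ occurs once with each sign. \emph{So the left-hand sides cancel exactly, for every $k$.} We may therefore divide by $\eps_k$ and pass to the limit.

Since $G^\sigma$ is symplectic and preserves $\mu$, we have $\int H_h(f\circ G^\sigma)\ud\mu=\int H_{h\circ G^{-\sigma}}f\ud\mu$. With $\Theta:=t_1+t_2+t_3$, we also have $-t_j-2t_{j\mp1}=-\Theta\pm\tau_j$. The limit relation thus reads $\int H_{K\circ G^{-\Theta}}f\ud\mu=0$. Replacing $f$ by its translates under the flow, we conclude that
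\begin{equation}\label{invariance}
\int_{S^*M}H_hf\ud\mu=0\qquad\text{for all }h\in\mathcal F:=\{p\}\cup\{K\circ G^\sigma:\sigma\in\R\}.
\end{equation}
For $h=p$, this is the invariance found in step 2.

4. \emph{Conclusion.} For $\Phi\in C_c^\infty(T^*M\setminus0)$, set
\begin{equation*}
f_\Phi(x,\xi):=\int_0^\infty\Phi(x,r\xi)\,r^{-2s}\ud r,\qquad m(\Phi):=\int_{S^*M}f_\Phi\ud\mu .
\end{equation*}
The function $f_\Phi$ is homogeneous of degree $2s-1$, and $m$ is a nonzero Radon measure on $T^*M\setminus0$. Each $h\in\mathcal F$ is homogeneous of degree $1$, so $H_h$ commutes with the dilations in $\xi$ and $H_hf_\Phi=f_{H_h\Phi}$. By \eqref{invariance}, $m(H_h\Phi)=0$.

Hamiltonian fields preserve the symplectic volume. Hence the density of $m$ with respect to this volume, taken as a distribution, is annihilated by all the $H_h$ with $h\in\mathcal F$. By (H2) and homogeneity, the differentials of the elements of $\mathcal F$ span the cotangent space at every point. So the fields $H_h$ span the tangent space, and the density is constant on each component of $T^*M\setminus0$.

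Now replace $\Phi(x,\xi)$ by $\Phi(x,\lambda\xi)$. This multiplies $m(\Phi)$ by $\lambda^{2s-1}$, and the integral of $\Phi$ for the symplectic volume by $\lambda^{-d}$. Since $2s-1\ne-d$, we get $m=0$, a contradiction.
\end{proof}

\begin{thm}\label{main}
Assume that $\partial M=\emptyset$ and $s\ne(1-d)/2$. There is an open dense set $\mathcal G\subset\R^3\times C^\infty(M,\R)^3$ with the following properties.
\begin{itemize}
\item[(a)] Every point of $\mathcal G$ has a neighbourhood on which \eqref{estimate} holds for all $0<|\eps|\le\eps_0$, with constants $c$ and $\eps_0$ depending only on the neighbourhood and on $s$.
\item[(b)] If $t$ satisfies \textup{(H1)}, then $(t,\psi)\in\mathcal G$ for an open dense set of $\psi$. If moreover $2(t_2-t_1)$ is not a period of a geodesic, then $(t,0,0,\psi_3)\in\mathcal G$ for an open dense set of $\psi_3$.
\item[(c)] The $s$-strategic triples of slices contain a $C^\infty$-open set whose closure contains every triple of instants.
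\end{itemize}
\end{thm}

It remains to see that (H2) is generic. The argument resembles the immersion step in the embedding theorem of F. Takens \cite{Takens}.

\begin{lem}\label{generic}
If $t$ satisfies \textup{(H1)}, then \textup{(H2)} holds for a dense set of $\psi$. If $2\tau_3$ is not a period of a geodesic, it is enough to perturb $\psi_3$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{generic}]
Let $\mathcal S$ be the unit sphere bundle of $T(S^*M)$ for some metric. It is a compact manifold of dimension $4d-3$. An element $v\in\mathcal S$ determines a geodesic $\gamma$ of unit speed and a Jacobi field $J\not\equiv0$ along $\gamma$. By \eqref{K},
\begin{equation*}
\ell_{v,\sigma}(\psi):=\mathrm{d}(K\circ G^\sigma)v=\sum_{j=1}^3\big(\mathrm{d}\psi_j(J(\sigma+\tau_j))-\mathrm{d}\psi_j(J(\sigma-\tau_j))\big).
\end{equation*}
By (H1), the numbers $2\tau_1$ and $2\tau_2$ are not both periods of $\gamma$. So there are $j$ and $\sigma_0$ such that $\gamma(\sigma_0+\tau_j)\ne\gamma(\sigma_0-\tau_j)$. Under the second assumption of the lemma we can take $j=3$.

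Let $L:=4d-2$. The zeros of $J$ are isolated. Hence we can choose $\sigma_1,\dots,\sigma_L$ near $\sigma_0$ such that $J(\sigma_l+\tau_j)\ne0$ and the $2L$ points $\gamma(\sigma_l\pm\tau_j)$ are distinct. The differential of $\psi_j$ can be prescribed freely at these points. Thus the linear forms $\ell_{v,\sigma_1},\dots,\ell_{v,\sigma_L}$ are independent on some finite dimensional space of perturbations of $\psi_j$. This stays true for all $v$ in a neighbourhood.

We cover $\mathcal S$ by finitely many such neighbourhoods $O$, and we denote by $V$ the sum of the corresponding spaces. Fix any $\psi^0$. For each $O$, the set
\begin{equation*}
\{(v,\psi)\in O\times(\psi^0+V):\ \ell_{v,\sigma_1}(\psi)=\dots=\ell_{v,\sigma_L}(\psi)=0\}
\end{equation*}
is empty or a manifold of dimension $\dim V-1$. Its projection on $\psi^0+V$ has measure zero. So almost every $\psi\in\psi^0+V$ satisfies (H2).
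\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal G$ be the union of the open neighbourhoods given by Proposition \ref{criterion}. Then (a) holds, and (b) follows from Lemma \ref{generic}. Since (H1) holds for a dense set of $t$, the set $\mathcal G$ is dense. For fixed $\eps\ne0$, the map $(t,\psi)\mapsto(t_j+\eps\psi_j)_j$ is open, and this gives (c).
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item By duality \cite{Lions}, we obtain \emph{exact controllability by three impulses in the natural spaces}. Let the slices $\varphi_j$ be as in Theorem \ref{main}, with values in $(T_0,T_1)$, and consider
\begin{equation*}
z''-\Delta z+qz=\sum_{j=1}^3v_j(x)\,\delta(t-\varphi_j(x)).
\end{equation*}
By Green's formula, $\int_M(z'y-zy')\ud x$ varies by $\sum_j\int_Mv_j\,y[\varphi_j]\ud x$ between $T_0$ and $T_1$. So \eqref{estimate} and the Hahn--Banach theorem show that every state in $H^{1-s}\times H^{-s}$ can be driven to rest by impulses $v_j\in H^{-s}$, at a cost $O(1/|\eps|)$. If $d\ge2$ we may take $s=0$: three impulses in $L^2$ control the whole energy space.
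\item A lossless inequality withstands perturbations of the equation. For $s=1$, a source $g$ changes each $y[\varphi_j]$ by $O(\|g\|_{L^1L^2})$ in $H^1$, by Duhamel's formula and \eqref{energy}. Hence \eqref{lossless} persists if we add to \eqref{wave} terms of order at most $1$ whose coefficients, possibly time dependent, are small enough in $L^\infty$.
\item We do not know what happens for $s=(1-d)/2$, where the Liouville measure satisfies \eqref{invariance}. Nor do we know whether strategic triples are dense among all triples of slices.
\end{itemize}
\end{rks}

\section{With simultaneous or fewer observations}\label{fewer}
We still assume that $\partial M=\emptyset$. Both parts of the next theorem rest on an idea of J. W. Helton \cite{Helton}: a long orbit which does not close up produces approximate eigenfunctions.

\begin{thm}${}$\label{obstruction}
\begin{itemize}
\item[(a)] If $M$ has a non-closed geodesic, then no finite family of instants is $s$-strategic, for any $s\in\R$.
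\item[(b)] Let $q>0$, $t_1\in\R$ and $\psi_1,\psi_2\in C^\infty(M,\R)$, and let $|\eps|$ be small. Then the pair $(t_1+\eps\psi_1,t_2+\eps\psi_2)$ is $\frac12$-strategic for at most countably many $t_2$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $(e_k)$ be an orthonormal basis with $Pe_k=\lambda_ke_k$. We use the microlocal trace formula (see \cite{DG} and \cite[\S29.1]{Hormander}). Let $f$ be a Schwartz function whose Fourier transform is supported in $(-L,L)$. Let $B\in\Psi^0$ have a nonzero principal symbol, and assume that its microsupport meets no closed geodesic of length at most $L$. Then, for some $c_B>0$,
\begin{equation*}
\sum_kf(\lambda_k-\lambda)\|Be_k\|_0^2=c_B\lambda^{d-1}\int_\R f+o(\lambda^{d-1})\qquad(\lambda\to+\infty).
\end{equation*}
Such a $B$ exists for every $L$: we localize near a point of the non-closed geodesic.

Given $\delta>0$, take $f(x)=(\delta^2-x^2)g(x/\eta)^2$. Here $g\ne0$ is a real Schwartz function with compactly supported Fourier transform, and $\eta$ is so small that $\int f>0$. As $f\le0$ outside $(-\delta,\delta)$, every large $\lambda$ lies within $\delta$ of some $\lambda_k$.

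By Dirichlet's theorem, there are arbitrarily large $\lambda$ for which all the numbers $\lambda(t_j-t_1)$ lie within $\delta$ of $2\pi\Z$. For the corresponding $k$, the solution $y=\lambda_k^{-s}\sin(\lambda_k(t-t_1))e_k$ has data of norm $\asymp1$, while $\|y(t_j)\|_s=O(\delta)$. So \eqref{lossless} fails.

(b) We endow $H^{1/2}$ with the norm $\langle Pu,u\rangle^{1/2}$. Set $T_j^\pm:=F^\pm_{\eps\psi_j}e^{\mp it_jP}$, so that the $j$th observation is $T_j^+u^++T_j^-u^-$. The conserved quantity
\begin{equation*}
\operatorname{Im}\langle y',y\rangle=\langle Pu^-,u^-\rangle-\langle Pu^+,u^+\rangle
\end{equation*}
can be computed on any slice, and it vanishes if $y$ vanishes on that slice. Hence $(T_j^-)^{-1}T_j^+$ is unitary on $H^{1/2}$, and so is
\begin{equation*}
U:=(T_1^+)^{-1}T_1^-(T_2^-)^{-1}T_2^+ .
\end{equation*}
Choose $u^+=u$ and $u^-=-(T_2^-)^{-1}T_2^+u$. The two observations are then $T_1^+(u-Uu)$ and $0$. If the pair is $\frac12$-strategic, it follows that $\|u\|_{1/2}\le C\|u-Uu\|_{1/2}$.

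The canonical transformation of $U$ has the form $\kappa_{t_2}=\kappa'\circ G^{t_2}\circ\kappa''\circ G^{t_2}$, where $\kappa'$ and $\kappa''$ do not depend on $t_2$. Fix $\rho\in T^*M\setminus0$, and let $w_h$ be wave packets concentrated at $\rho$ as $h\to0$, normalized in $H^{1/2}$. If $\rho$ is not periodic for $\kappa_{t_2}$, the vectors $U^nw_h$ are asymptotically orthonormal. For $u=\sum_{n=0}^{L-1}U^nw_h$, the squared norms of $u$ and $u-Uu$ tend to $L$ and $2$. This is impossible for large $L$. So $\kappa_{t_2}^N(\rho)=\rho$ for some $N\ge1$.

The velocity of the curve $t\mapsto\kappa_t^N(\rho)$ is a sum of $2N$ images of $H_p$ under homogeneous canonical transformations. These preserve the form $\xi\cdot\mathrm{d}x$, which is positive on $H_p$. So the velocity never vanishes, and the curve passes through $\rho$ for a discrete set of $t$ only.
\end{proof}

\begin{rk}
The hypothesis in (a) cannot be dropped. On the unit sphere $S^2$ with $q=1/4$, the frequencies are $k+1/2$, and the instants $0$ and $\pi$ are $s$-strategic. Part (b) shows that Theorem \ref{main} has no analogue with two slices when $s=1/2$. We make no such claim for other values of $s$.
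\end{rk}

\section{Extension to strings, membranes and manifolds with boundary}\label{boundary}
We now allow $\partial M\ne\emptyset$. The previous proof does not apply, because the operators $B(t)$ are no longer pseudodifferential. We replace it by a multiplier argument. A wave which vanishes on a slice has no momentum along that slice, and a wave cannot be at rest in two different frames.

\begin{thm}\label{bdry}
Let $\varphi$ be a slice and let $\chi\in C^\infty(M)$ be nonnegative. Assume that, for some $T,c_0>0$, the solutions of \eqref{wave} satisfy
\begin{equation}\label{continuous}
E(y)\le c_0\int_{-T}^T\int_M\chi|\nabla\varphi|^2|y'|^2\ud x\ud t .
\end{equation}
Then there is $\tau_0>0$ with the following property. If the additive group $\Gamma$ generated by the differences of the instants $t_1,\dots,t_n$ meets $(0,\tau_0)$, then there is a constant $c$ such that
\begin{equation}\label{bdryest}
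\|y_0\|_1+\|y_1\|_0\le c\Big(\sum_{j=1}^n\|y(t_j)\|_1+\big\|\chi\nabla(y[\varphi])\big\|_{L^2(M)}\Big).
\end{equation}
In particular, this holds if $n=2$ and $0<|t_2-t_1|<\tau_0$, or if $n=3$ and the instants satisfy \textup{(H1)}.
\end{thm}

\begin{proof}
We may assume that $y$ is real and smooth. We write $E:=E(y)$, and we denote by $N$ the sum in parentheses in \eqref{bdryest}. The constants $C_0$ and $C_1$ depend only on $M,q,\varphi,\chi,T$, while $C$ may also depend on the instants.

1. \emph{Approximate symmetries.} The maps $R_jy:=-y(2t_j-\cdot)$ preserve the solutions and their energy. At time $t_j$, the solution $y-R_jy$ has the data $(2y(t_j),0)$. Hence $E(y-R_jy)\le CN^2$. The product $R_iR_j$ is a time translation by $\pm2(t_i-t_j)$. By the triangle inequality,
\begin{equation}\label{periodic}
E\big(y(\cdot+\sigma)-y\big)^{1/2}\le C_\sigma N\qquad\text{for every }\sigma\in2\Gamma .
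\end{equation}

2. \emph{The momentum along the slices $\sigma+\varphi$.} Set $u(\sigma,x):=y(\sigma+\varphi(x),x)$. Let $V$, $w$ and $\mathcal L$ be the values at $(\sigma+\varphi(x),x)$ of
\begin{equation*}
\nabla y,\qquad y'+\nabla\varphi\cdot\nabla y,\qquad\tfrac12(y'^2-|\nabla y|^2-qy^2).
\end{equation*}
Then $\nabla u=V+u_\sigma\nabla\varphi$, and the equation becomes $w_\sigma=\dv V-qu$. For a vector field $X=X(\sigma,x)$ on $M$, we define
\begin{equation*}
I(\sigma):=\int_Mw\,X\cdot\nabla u\ud x .
\end{equation*}
A direct computation gives
\begin{equation*}
X\cdot\nabla\mathcal L=w\,X\cdot\nabla u_\sigma-\nabla^2u(V,X)+u_\sigma\nabla^2\varphi(V,X)-qu\,X\cdot\nabla u .
\end{equation*}
On $\partial M$ we have $u=u_\sigma=0$ and $V=\nabla u=(\partial_\nu y)\nu$, where $\nu$ is the outer normal. Integrating by parts, we obtain
\begin{multline}\label{multiplier}
I'(\sigma)=\int_M\big(w\,X_\sigma\cdot\nabla u-\mathcal L\dv X-u_\sigma\nabla^2\varphi(V,X)-\nabla u\cdot\nabla_VX\big)\ud x\\
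+\frac12\int_{\partial M}(X\cdot\nu)(\partial_\nu y)^2 .
\end{multline}
Applied to the zero slice, with $X=\nu$ on $\partial M$, this identity gives the classical bound
\begin{equation}\label{hidden}
\int_{t_1-T-1}^{t_1+T+1}\int_{\partial M}(\partial_\nu y)^2\le C_1E
\end{equation}
(cf. \cite{Lions}).

Let $\theta\in C_c^\infty(-T-1,T+1)$ be even, nonnegative and equal to $1$ on $[-T,T]$. We choose
\begin{equation*}
X(\sigma,x):=\theta\big(\sigma+\varphi(x)-t_1\big)\,\chi(x)\nabla\varphi(x).
\end{equation*}
Then $I$ is supported in an interval whose length does not depend on the instants. By \eqref{energy}, \eqref{multiplier} and \eqref{hidden},
\begin{equation}\label{variation}
\int_\R|I'(\sigma)|\ud\sigma\le C_0E .
\end{equation}

3. \emph{The momentum is small on average.} Let $\tau\in\Gamma$ be positive and let $k\in\Z$. By \eqref{energy} and \eqref{periodic}, $\nabla u(2k\tau)$ differs from $\nabla u(0)=\nabla(y[\varphi])$ by at most $C_kN$ in $L^2(M)$. Hence $|I(2k\tau)|\le CN\sqrt E$ for the finitely many $k$ such that $2k\tau$ lies in the above interval. On $[2k\tau,2(k+1)\tau]$, we bound $|I|$ by $|I(2k\tau)|$ plus the variation of $I$. With \eqref{variation}, this yields
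\begin{equation}\label{upper}
\int_\R|I(\sigma)|\ud\sigma\le CN\sqrt E+2\tau C_0E .
\end{equation}

4. \emph{The momentum is large on average.} Returning to the variable $t=\sigma+\varphi(x)$, we have
\begin{multline*}
\int_\R I\ud\sigma=\int_\R\int_M\theta(t-t_1)\,\chi\Big(|\nabla\varphi|^2y'^2+(\nabla\varphi\cdot\nabla y)^2\\
+(1+|\nabla\varphi|^2)\,y'\,\nabla\varphi\cdot\nabla y\Big)\ud x\ud t .
\end{multline*}
The last term integrates to zero if we replace $y$ by $(y+R_1y)/2$, which is odd about $t_1$. By step 1, its integral is therefore $O(N\sqrt E)$. The second term is nonnegative. We apply \eqref{continuous}, translated in time, to the first one:
\begin{equation*}
\int_\R I\ud\sigma\ge E/c_0-CN\sqrt E .
\end{equation*}
Comparing with \eqref{upper}, we get $\sqrt E\le CN$ as soon as $\tau<\tau_0:=1/(4c_0C_0)$. Since $\|y_0\|_1+\|y_1\|_0\le C(\sqrt E+\|y(t_1)\|_1)$, the inequality \eqref{bdryest} follows.
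\end{proof}

\begin{rks}${}$
\begin{itemize}
\item If $\chi=1$ and $\nabla\varphi$ does not vanish, then \eqref{continuous} is checked mode by mode. So on every smooth bounded domain of $\R^d$, a tilted slice $\varphi=t_*+\eps x_1$ with $0<|\eps|<1$ and two sufficiently close instants are $1$-strategic.
\item More generally, \eqref{continuous} holds when $\{\chi|\nabla\varphi|>0\}$ satisfies the geometric control condition, in the setting of C. Bardos, G. Lebeau and J. Rauch \cite{BLR}. The bent snapshot is needed only on the support of $\chi$.
\item For the classical string ($M=[0,\pi]$, $q=0$), all the solutions are $2\pi$-periodic, so $\Gamma$ may be replaced by $\Gamma+\pi\Z$ in \eqref{periodic}. Moreover, \eqref{continuous} holds with $\chi=1$ for every nonconstant slice. Hence \emph{any} two instants with $(t_2-t_1)/\pi$ irrational and \emph{any} nonconstant slice are $1$-strategic. By contrast, the two instants alone lose at least one derivative \cite{Vest}.
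\item We have not proved the analogue of Theorem \ref{main} for a general manifold with boundary. When no two instants are close, Theorem \ref{bdry} uses at least four observations in all.
\end{itemize}
\end{rks}

\end{document}
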